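\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\begin{document}

\begin{abstract}
Symbolic controllers are usually proved correct by comparing each continuous system with its discrete abstraction and then chaining the comparisons. Pola, Borri and Di Benedetto followed this route to show that their controller makes an incrementally input--to--state stable plant conform, without blocking and up to a prescribed precision, to an incrementally stable differential equation. We prove their theorem directly from the definitions, with one estimate and one relation. The proof uses no approximate bisimulation, no approximation of inputs and no composition of simulations. It needs only incremental global asymptotic stability, and no condition on the input quantization. Like the original proof, it requires that trajectories do not leave the state spaces. We make this tacit assumption explicit and show that the statement is false without it. Arbitrary regions are covered when they only delimit the grid. For bounded state and input sets, the same theorem applies to the controller returned by the integrated algorithm of those authors.
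\end{abstract}

\title[A direct correctness proof for symbolic controllers]{A direct correctness proof for symbolic controllers of incrementally stable systems with infinite states specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A discrete abstraction replaces a continuous process by a transition system on which controllers can be computed by graph algorithms. Exact abstractions are available for timed automata \cite{AD94} and for controllable discrete--time linear systems \cite{TP06}. The approximate relations of Girard and Pappas \cite{GP07}, combined with the incremental stability of Angeli \cite{Ang02}, extended the method to nonlinear systems \cite{PGT08} and to switched systems \cite{GPT10}. Stabilizable systems were treated in \cite{Tab08}.

Within this line of work, Pola, Borri and Di Benedetto \cite{PBD10} considered a plant $P$ and a specification $Q$ that is itself a differential equation.\footnote{A journal version appeared as \cite{PBD12}. All statement numbers and all our comments refer to the arXiv text \cite{PBD10}.} Their controller $Nb(C^*)$ is the non--blocking part of the exact composition $C^*$ of the symbolic models of $P$ and $Q$. Their main theorem \cite[Theorem 4.8]{PBD10} says that, for incrementally input--to--state stable systems and suitable quantization parameters, the closed loop is non--blocking and is approximately simulated by the sampled specification. The proof has three stages. Each sampled system is shown to be approximately bisimilar to its symbolic model \cite[Theorem 4.3]{PBD10}. Three rules for manipulating approximate simulations are collected \cite[Lemma 4.5]{PBD10}. Four simulations are then chained, and bisimilarity is invoked again to exclude blocking. The extensions to networked and decentralized control also pass through an abstraction theorem; see \cite[Theorem 5.8]{BPD12a}, \cite[Theorems 5.4 and 6.4]{BPD12b} and \cite[Proposition 3.5 and Theorem 4.6]{PPD16}.

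In this paper we prove the theorem without these stages. The controller only issues quantized inputs, and the plant can apply them exactly. Hence there is never a need to imitate an arbitrary motion of the plant by a symbolic one. It suffices to attach two balls to each state of the controller, one for the plant and one for the specification, and to note that every transition carries each ball into the next. The first inclusion gives non--blocking and the second gives conformance.

The part of the original argument that we discard is really absent from ours: we give an example where all the hypotheses hold and the bisimilarity asserted in \cite[Theorem 4.3]{PBD10} fails. Discarding it also strengthens the result. Incremental global asymptotic stability is enough, the input quantization is arbitrary, and $Nb(C^*)$ may be replaced by any non--blocking sub--system of $C^*$. For bounded state and input sets, the last point covers the integrated controller $C^{**}$ of \cite{PBD10} as well.

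One hypothesis has to be made explicit. The proof in \cite{PBD10} takes for granted that trajectories starting in the state space remain there. We state this assumption, show that either conclusion can fail without it, and prove what holds for regions that are not invariant.

The estimate that we use is not new. It is the classical step by which a contraction shadows its pseudo--orbits, and it appears as the last display in the proof of \cite[Theorem 4.1]{PGT08}, which is the closest earlier argument. The idea that a one--sided relation suffices for symbolic control is due to Tabuada \cite{Tab08}. That no input gain is needed when the inputs range over a finite set is known from \cite{GPT10,BPD12a,PPD16}. Our contribution is the reduction of the whole theorem to this estimate. No result from these papers is used in the proofs. Notation is listed in the Appendix.

\section{Preliminary Definitions}

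The setting is that of \cite{PBD10}.

\subsection{Control Systems}

A \emph{control system} is a tuple $\Sigma=(X,X_0,U,\mathcal U,f)$. Here $X\subseteq\R^n$ is the state space, $X_0\subseteq X$ is the initial set, and $\mathcal U$ is a set of locally essentially bounded signals with values in $U\subseteq\R^m$. The map $f:\R^n\times U\to\R^n$ is continuous, and Lipschitz in the state on compact sets, uniformly in the input. We write $\xi_{xu}(t)$ for the solution of $\dot\xi=f(\xi,u)$ with $\xi(0)=x$. The state space is \emph{forward invariant} if $\xi_{xu}(t)\in X$ for all $x\in X$, $u\in\mathcal U$ and $t\ge0$.

\begin{definition}\cite{Ang02}
Suppose that the solutions of $\Sigma$ exist for all $t\geq 0$. Then $\Sigma$ is \emph{incrementally globally asymptotically stable} ($\delta$--GAS) if, for some $\mathcal{KL}$ function $\beta$,
\begin{equation}\label{gas}
\|\xi_{xu}(t)-\xi_{yu}(t)\|\le\beta(\|x-y\|,t)
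\end{equation}
for all $x,y\in\R^n$, $u\in\mathcal U$ and $t\ge0$. It is \emph{incrementally input--to--state stable} ($\delta$--ISS) if, for some $\mathcal{KL}$ function $\beta$ and some $\mathcal K_\infty$ function $\gamma$,
\[
\|\xi_{xu}(t)-\xi_{yv}(t)\|\le\beta(\|x-y\|,t)+\gamma(\|u-v\|_\infty)
\]
for all $x,y\in\R^n$, $u,v\in\mathcal U$ and $t\ge0$.
\end{definition}

Taking $v=u$ shows that a $\delta$--ISS system is $\delta$--GAS with the same $\beta$.

\subsection{Systems}

A \emph{system} \cite{Tab09} consists of a set of states, a subset of initial states, a set of inputs, a set of transitions $s\tr{u}s'$, and an output map $H$. All our outputs lie in $\R^n$. A system is \emph{non--blocking} if a transition leaves every state. A \emph{sub--system} is a system obtained by keeping some of the states, initial states, inputs and transitions, with unchanged outputs. The union of all non--blocking sub--systems of $S$ is the largest one, and is denoted by $Nb(S)$.

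\begin{definition}\cite{GP07}\label{sim}
We write $S_1\preceq_\varepsilon S_2$ if there is a relation $\mathcal R$ between the states of $S_1$ and those of $S_2$ with the following properties:
\begin{itemize}
\item[(a)] each initial state of $S_1$ is related to an initial state of $S_2$;
\item[(b)] the outputs of related states are at distance at most $\varepsilon$;
\item[(c)] if $(s_1,s_2)\in\mathcal R$ and $s_1\to s_1'$, then $s_2\to s_2'$ for some $s_2'$ with $(s_1',s_2')\in\mathcal R$; the two inputs need not agree.
\end{itemize}
If $\mathcal R^{-1}$ has these properties too, the systems are \emph{$\varepsilon$--approximately bisimilar}, or \emph{exactly bisimilar} when $\varepsilon=0$.
\end{definition}

\begin{definition}\cite{Tab08}
The states of the \emph{$\theta$--approximate composition} $S_1\parallel_\theta S_2$ are the pairs $(s_1,s_2)$ with $\|H_1(s_1)-H_2(s_2)\|\le\theta$. Such a pair has output $H_1(s_1)$, and is initial if both entries are. Two such pairs are joined by a transition $(s_1,s_2)\tr{(u_1,u_2)}(s_1',s_2')$ when $s_1\tr{u_1}s_1'$ and $s_2\tr{u_2}s_2'$.
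\end{definition}

\section{Problem Statement}

For $\tau>0$, the \emph{sampled system} $S_\tau(\Sigma)$ has states $X$, initial states $X_0$ and the identity as output map. Its inputs are the signals of $\mathcal U$ restricted to $[0,\tau]$. It has the transition $x\tr{u}\xi_{xu}(\tau)$ exactly when $\xi_{xu}([0,\tau])\subseteq X$.

Fix a plant $P=(X_p,X_{p,0},U_p,\mathcal U_p,f_p)$ with solutions $\xi^p_{xu}$. Fix also a specification $Q$, which is a control system in $\R^n$ whose only input is $0$. It has state space $X_q$, initial set $X_{q,0}$ and solutions $\xi^q_z$.

A \emph{symbolic controller} is a system whose states are lattice points of $X_p$, whose output map is the identity, and whose inputs lie in $[U_p]_{2\mu}$.\footnote{Definition 3.1 of \cite{PBD10} uses the letter $\theta$ for both the lattice and the composition. The controller of \cite[Theorem 4.8]{PBD10}, which is also ours, has lattice step $2\eta$ and is composed with precision $\theta=\theta_p$.} As in \cite{PBD10}, a quantized input value stands for the corresponding constant signal, which is admissible.

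\begin{problem}\cite[Problem 3.2]{PBD10}\label{problem}
For a given $\varepsilon>0$, find $\tau,\theta,\mu>0$ and a symbolic controller $C$ for which:
\begin{itemize}
\item[(i)] $S_\tau(P)\parallel_\theta C\preceq_\varepsilon S_\tau(Q)$;
\item[(ii)] $S_\tau(P)\parallel_\theta C$ is non--blocking.
\end{itemize}
\end{problem}

We call $S_\tau(P)\parallel_\theta C$ the \emph{closed loop}.

\section{Symbolic Control Design without Bisimulation}

We recall the controller in Section \ref{s:controller}, prove that it solves Problem \ref{problem} in Section \ref{s:proof}, and turn to non--invariant regions in Section \ref{s:regions}.

\subsection{The Controller at the Symbolic Layer}\label{s:controller}

Given $\tau,\eta,\mu>0$, the \emph{symbolic model} of $\Sigma$ has states $[X]_{2\eta}$, initial states $[X_0]_{2\eta}$, inputs $[U]_{2\mu}$ and the identity as output map. It has the transition $c\tr{u}c'$ exactly when
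\[
\xi_{cu}(\tau)\in X\cap\bigl(c'+[-\eta,\eta[^{\,n}\bigr).
\]
Let $S_p$ and $S_q$ be the symbolic models of $P$ and $Q$, and put
\[
C^*=S_p\parallel_0S_q.
\]
The states of $C^*$ have the form $(c,c)$ and its inputs have the form $(u,0)$. We write them as $c$ and $u$. By definition, the initial states of $C^*$ lie in $X_{q,0}$, and every transition $c\tr{u}c'$ of $C^*$ satisfies
\begin{equation}\label{round}
\|\xi^p_{cu}(\tau)-c'\|\le\eta,\qquad\|\xi^q_c(\tau)-c'\|\le\eta.
\end{equation}
The next proof uses nothing else about $C^*$.

\subsection{Correctness at the Continuous Layer}\label{s:proof}

\begin{theorem}\label{main}
Let $P$ and $Q$ be $\delta$--GAS, with functions $\beta_p$ and $\beta_q$, and let their state spaces be forward invariant. Let $\varepsilon,\theta_p,\theta_q,\tau,\eta>0$ satisfy
\begin{equation}\label{par}
\beta_p(\theta_p,\tau)+\eta\le\theta_p,\qquad
\beta_q(\theta_q,\tau)+\eta\le\theta_q,\qquad
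\theta_p+\theta_q\le\varepsilon,
\end{equation}
and let $\mu>0$ be arbitrary. Then every non--blocking sub--system $C$ of $C^*$, and in particular $Nb(C^*)$, solves Problem \ref{problem} with $\theta=\theta_p$.
\end{theorem}

\begin{proof}
Let $c\tr{u}c'$ be any transition of $C$. By the triangle inequality, \eqref{gas}, \eqref{round} and \eqref{par},
\begin{align}
\|x-c\|\le\theta_p&\ \Longrightarrow\ \|\xi^p_{xu}(\tau)-c'\|\le\beta_p(\theta_p,\tau)+\eta\le\theta_p,\label{ballP}\\
\|z-c\|\le\theta_q&\ \Longrightarrow\ \|\xi^q_{z}(\tau)-c'\|\le\beta_q(\theta_q,\tau)+\eta\le\theta_q.\label{ballQ}
\end{align}

\emph{Condition (i).} Relate a closed--loop state $(x,c)$ to $z\in X_q$ when $\|z-c\|\le\theta_q$. We check Definition \ref{sim}.
\begin{itemize}
\item[(a)] An initial state $(x,c)$ is related to $z=c\in X_{q,0}$.
\item[(b)] Related states satisfy $\|x-z\|\le\|x-c\|+\|c-z\|\le\theta_p+\theta_q\le\varepsilon$.
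\item[(c)] If $(x,c)\to(x',c')$, then $c\to c'$ in $C$. By invariance $z\to\xi^q_z(\tau)$ in $S_\tau(Q)$, and by \eqref{ballQ} the state $(x',c')$ is related to $\xi^q_z(\tau)$.
\end{itemize}

\emph{Condition (ii).} Given a closed--loop state $(x,c)$, choose a transition $c\tr{u}c'$ of $C$. By invariance $x\tr{u}\xi^p_{xu}(\tau)$ in $S_\tau(P)$. By \eqref{ballP} the pair $(\xi^p_{xu}(\tau),c')$ is a closed--loop state, so it is a successor of $(x,c)$.
\end{proof}

Theorem 4.8 of \cite{PBD10} assumes that $P$ and $Q$ are $\delta$--ISS and that
\begin{equation}\label{old}
\beta_p(\theta_p,\tau)+\gamma_p(\mu)+\eta\le\theta_p,\qquad
\beta_q(\theta_q,\tau)+\eta\le\theta_q,\qquad
\theta_p+\theta_q\le\varepsilon.
\end{equation}
These hypotheses imply $\delta$--GAS and \eqref{par}. Invariance is not listed there, but it is used: the step leading to equation (4.5) of \cite{PBD10} takes the end point of a trajectory to lie in $X$. With this assumption made explicit, their theorem is the case $C=Nb(C^*)$ of Theorem \ref{main}, with the same controller, parameters and precision.

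The successor found for condition (ii) has input $(u,u)$. Both conclusions therefore persist if the plant is required to apply the very input that the controller issues, which the definition of $\parallel_\theta$ does not impose.

\subsection{Regions That Are Not Invariant}\label{s:regions}

In computations, $X_p$ and $X_q$ are often boxes chosen to make the grid finite, and trajectories may leave them. Such a box may only delimit the grid, or it may be a constraint on trajectories. The two parts below treat these two cases.

\begin{corollary}\label{regions}
Let $X_p,X_q\subseteq\R^n$ be arbitrary, keep the other hypotheses of Theorem \ref{main}, and let $C$ be a non--blocking sub--system of $C^*$.
\begin{itemize}
\item[(1)] Let $\bar P$ and $\bar Q$ be $P$ and $Q$ with state space $\R^n$ and unchanged initial sets. Then $S_\tau(\bar P)\parallel_{\theta_p}C$ is non--blocking and $S_\tau(\bar P)\parallel_{\theta_p}C\preceq_\varepsilon S_\tau(\bar Q)$.
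\item[(2)] The controller $C$ solves Problem \ref{problem} for $P$ and $Q$ themselves, with $\theta=\theta_p$, provided that every transition $c\tr{u}c'$ of $C$ satisfies
\begin{align*}
\xi^p_{xu}([0,\tau])&\subseteq X_p\quad\text{for all $x\in X_p$ with $\|x-c\|\le\theta_p$},\\
\xi^q_{z}([0,\tau])&\subseteq X_q\quad\text{for all $z\in X_q$ with $\|z-c\|\le\theta_q$}.
\end{align*}
\end{itemize}
\end{corollary}

\begin{proof}
(1) Enlarging the state spaces only adds states and transitions to $C^*$. Hence Theorem \ref{main} applies to $\bar P$, $\bar Q$ and $C$.

(2) The proof of Theorem \ref{main} uses invariance only for the displayed arcs.
\end{proof}

The proviso in part (2) cannot be omitted; see Section \ref{ex:inv}.

\section{The Integrated Controller}

In this section $X_p$, $X_q$ and $U_p$ are bounded. Then $C^*$ has finitely many states and inputs. Let $G_0$ be its set of initial states. The integrated procedure, as described in the text accompanying Algorithms 2 and 3 of \cite{PBD10}, keeps a list that is initially $G_0$ and processes each listed state $c$ once:
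\begin{itemize}
\item If $C^*$ has a transition $c\tr{u}c'$ with $c'$ not marked bad, one such transition is stored and $c'$ is added to the list.
\item Otherwise $c$ is marked bad, together with every state from which stored transitions lead to $c$. The stored transitions leaving these states are deleted.
\end{itemize}
The procedure stops because the state set is finite. Its result $C^{**}$ consists of the stored transitions and their sources, and its initial states are the sources in $G_0$.

Since $Q$ has a single input and the cells $c'+[-\eta,\eta[^{\,n}$ are disjoint, a state $c$ of $C^*$ has at most one successor. We denote it by $F(c)$ when it exists. Put
\[
W=\{c: F^k(c)\text{ is defined for all }k\ge0\},\qquad
V=\{F^k(c):c\in G_0\cap W,\ k\ge0\}.
\]
The restriction of $C^*$ to $W$ is non--blocking and contains every non--blocking sub--system, so it equals $Nb(C^*)$. The following statement contains Theorems 5.2 and 5.4 of \cite{PBD10}.

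\begin{proposition}
Let $X_p$, $X_q$ and $U_p$ be bounded. Then $C^{**}$ is a non--blocking sub--system of $C^*$ with state set $V$. It is exactly bisimilar to $Nb(C^*)$, and no system with this property has fewer states. Under the hypotheses of Theorem \ref{main}, it solves Problem \ref{problem}.
\end{proposition}

\begin{proof}
Each step preserves three facts: a processed state is bad or is the source of a stored transition; the target of a stored transition is listed and is not bad; and no bad state lies in $W$. The last holds because $c\in W$ if and only if $F(c)$ exists and lies in $W$.

At termination, every stored target is therefore a source. Thus $C^{**}$ is a non--blocking sub--system of $C^*$, and Theorem \ref{main} gives the last assertion. The state set of $C^{**}$ lies in $W$, contains $G_0\cap W$ and is closed under $F$, so it contains $V$. Conversely, each of its states was listed, and so equals $F^k(c)$ for some $c\in G_0$ and $k\geq0$. Since $F^k(c)\in W$ forces $c\in W$, that state lies in $V$.

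In both $C^{**}$ and $Nb(C^*)$ the initial set is $G_0\cap W$, and each $c\in V$ has the single successor $F(c)\in V$. Hence the identity on $V$ is an exact bisimulation. Finally, a system exactly bisimilar to $Nb(C^*)$ matches every run from $G_0\cap W$. It therefore has a state with output $c$ for each $c\in V$.
\end{proof}

\section{Examples}

In the first three examples, every system is $\delta$--ISS with $\beta(r,t)=e^{-t}r$ and $\gamma(r)=r$, by variation of constants, and every initial set is $\{0\}$.

\subsection{Correctness without Bisimilarity}

Let $X_p=\R^2$ and $U_p=[-1,1]$, allow all measurable inputs, and let $P$ be
\[
\dot x_1=-x_1+u,\qquad\dot x_2=-2x_2+2u.
\]
Let $Q$ be the same system with $u=0$. The values
\[
\tau=\ln10,\qquad\eta=\mu=0.01,\qquad\theta_p=\theta_q=0.05,\qquad\varepsilon=0.1
\]
satisfy \eqref{old}. Theorem \ref{main} applies, and $Nb(C^*)$ contains the loop at the initial state $0$.

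A constant input $u$ takes the origin to $(0.9u,0.99u)$. Every successor $c'$ of $0$ in $S_p$ thus has $|c_2'-c_1'|\le0.09+2\eta=0.11$, and every point $x$ within $\theta_p$ of such a successor has $|x_2-x_1|\le0.21$. However, the input equal to $0$ until time $\tau-\ln2$ and to $1$ afterwards takes the origin to $(1/2,3/4)$. Hence $S_\tau(P)\preceq_{\theta_p}S_p$ is false.

So \cite[Theorem 4.3]{PBD10} needs a restriction on the inputs, such as the restriction to constant signals made in \cite[Theorem 5.1]{PGT08}. Theorem \ref{main} needs none.

\subsection{Failure without Invariance}\label{ex:inv}

Let $X_p=X_q=[-1/2,1/2]$ and $U_p=\{0\}$. The values
\[
\tau=\ln2,\qquad\eta=1,\qquad\mu=1/2,\qquad\theta_p=\theta_q=3,\qquad\varepsilon=6
\]
satisfy \eqref{old}. Consider $\Sigma_0:\dot x=-x$ and $\Sigma_1:\dot x=1-x$. In time $\tau$ they take $0$ to $0$ and to $1/2$, respectively. Both symbolic models consist of a loop at $0$, and so does $Nb(C^*)$. The state $1/2$ has no successor in $S_\tau(\Sigma_1)$, because its trajectory leaves the interval.

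If $(P,Q)=(\Sigma_1,\Sigma_0)$, the closed loop reaches $(1/2,0)$ and blocks, so condition (ii) fails. If $(P,Q)=(\Sigma_0,\Sigma_1)$, the closed loop has an infinite run from $(0,0)$, whereas $S_\tau(Q)$ stops after one step, so condition (i) fails.

\subsection{Sharpness of the Precision}

Let $X_p=X_q=\R$, $U_p=\{0\}$, $\tau=\ln2$, $\eta=1$ and $\theta_p=\theta_q=2$. The first two inequalities in \eqref{par} hold. For $0<a<2$ take $P:\dot x=a-x$ and $Q:\dot z=-a-z$. In time $\tau$ they take $0$ to $\pm a/2\in[-1,1[$, so $Nb(C^*)$ has a loop at $0$.

The closed loop has a run with outputs $a(1-2^{-k})$, $k\geq0$, and the only run of $S_\tau(Q)$ from $0$ is $-a(1-2^{-k})$. Condition (i) therefore forces $\varepsilon\ge2a$. Letting $a\to2$ shows that $\theta_p+\theta_q$ in \eqref{par} cannot be replaced by any smaller multiple of it.

\subsection{The Parameters of the Original Nonlinear Example}

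Section 7.1 of \cite{PBD10} uses
\[
\beta_p(r,t)=\sqrt2\,e^{-1.21t}r,\qquad\gamma_p(r)=\sqrt{14.88\,r},\qquad\beta_q(r,t)=\sqrt2\,e^{-t}r,
\]
with $\varepsilon=0.2$, $\theta_p=0.13$, $\theta_q=0.07$, $\eta=1/30$, $\tau=1$ and $\mu=0.001$. We take these functions as printed and check only the arithmetic. The left side of the first inequality in \eqref{old} is about $0.210$, which exceeds $\theta_p$. The left sides of the first two inequalities in \eqref{par} are about $0.0882$ and $0.0698$. The printed parameters thus violate \eqref{old} but satisfy \eqref{par}.

\section{Discussion}

For $\delta$--GAS systems whose trajectories stay in their state spaces, the correctness of the controller of \cite{PBD10} comes down to the inclusions \eqref{ballP} and \eqref{ballQ}. These are a single estimate, applied once to the plant and once to the specification.

Neither Theorem \ref{main} nor the original theorem asserts that $Nb(C^*)$ has an initial state, since a plant may be unable to follow any motion of the specification. This is where the input quantization still matters. It affects which transitions belong to $C^*$, and hence how much of the specification is implemented, but it has no bearing on the correctness of the part that is implemented.

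\section*{Appendix: Notation}

The norm $\|\cdot\|$ is the maximum norm, and $\|u\|_\infty$ is the essential supremum of $\|u(t)\|$. For $A\subseteq\R^k$ and $h>0$ we put $[A]_h=A\cap h\mathbb Z^k$. The interval $[a,b[$ contains $a$ and omits $b$. A $\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty[$. A $\mathcal{KL}$ function is a continuous function $\beta(r,t)$ of $r,t\ge0$ that is $\mathcal K_\infty$ in $r$ and decreases to $0$ as $t\to\infty$.

\end{document}
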